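# On the limits of empirical Bayes filtering when the shape of the prior is unknown

Claude

*Autonomous unpublished manuscript*

We consider estimation of the sum of an infinite dimensional normal mean vector in small noise, under a prior $\theta_i=a_i\eta_i$ with i.i.d. $\eta_i$ of unknown law. For known nonincreasing scales $a_i$ satisfying a power decay condition, we find the order of the minimax regret over laws with a bounded exponential moment. It is negligible compared with the maximal Bayes risk if and only if $1/n\ll a_{\lceil\lambda n\rceil}/a_n\ll1$ for every $\lambda>1$.

Exponential scales, for which Belitser and Levit attained the Bayes risk under a Gaussian prior, lie outside this range. For these scales we extend their result to all symmetric laws with finite variance and no singular continuous part. We also show that every estimator has, for some fixed law and along a sequence of noise levels $\epsilon\to0$, risk at least of order $\epsilon^2\log\epsilon^{-2}$, while the Bayes risk is $O(\epsilon^2\log\log\epsilon^{-2})$.

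*Key words:* Bayes risk, empirical Bayes approach, linear functional, minimax regret, singular prior, Wiener filter.

*Mathematics Subject Classification:* Primary 62C12, 62G05; Secondary 62C20, 62M20.

## 1 Introduction

Let the data be
$$X_i=\theta_i+\epsilon\xi_i,\qquad i=1,2,\dots,$$
with independent standard Gaussian $\xi_i$, and let the object of interest be $\Phi=\sum_i\theta_i$. This is the sequence version of recovering a signal in white noise at one point. The signal is random and independent of the noise:
$$\theta_i=a_i\eta_i,\qquad \eta_i\ \text{i.i.d. with law } G. \tag{1}$$
The scales $a_i$ describe its smoothness, and $G$ is the shape of the prior.

Belitser and Levit (2003) took $G=N(0,1)$ and $a_i=e^{-\gamma i/2}$ with unknown $\gamma$. They constructed an estimator whose risk is asymptotically that of the Wiener filter, $\gamma^{-1}\epsilon^2\log\epsilon^{-2}$. Babenko and Belitser (2011) mimicked the Wiener filter in rate for Gaussian signals of finite smoothness. Both papers treat the shape as known. The original aim of Robbins (1956), however, was to reach the Bayes risk whatever $G$ may be. We ask how far the filtering results extend in this direction.

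For estimation of the individual coordinates, the regret caused by an unknown $G$ is well studied. See Jiang and Zhang (2009) for upper bounds, and Polyanskiy and Wu (2021) and Shen and Wu (2022) for lower bounds. Soloff, Guntuboyina and Sen (2021) allow unequal variances, and Chen (2022) uses location-scale priors similar to (1). These results are designed for observations of comparable precision, whereas our ratios $a_i/\epsilon$ run through an unbounded number of orders of magnitude. For sums, the closest work is Zhang (2005). His results show that, for identically distributed observations and unrestricted $G$, the plain sum of the observations is efficient, so that nothing is gained by learning the prior.

We find that the minimax regret in model (1) is of the order of a sum of two terms. The first dominates when the scales decrease quickly. Most informative observations then resolve more details of $G$ than the sample can reveal. The second dominates when the scales decrease slowly. Many coordinates then share nearly the same Bayes rule, and the errors in learning it add up in $\Phi$. Between the two lies a range in which the aim of Robbins is achieved. For $a_i=\exp(-\log^q i)$ this range is $1<q<2$.

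## 2 Main results

Throughout, $a_1\ge a_2\ge\dots>0$ and, for some $\alpha>1$ and $C_0$,
$$a_k\le C_0(i/k)^\alpha a_i,\qquad k\ge i. \tag{2}$$
We call $a$ *rapidly decreasing* if $a_{\lceil\lambda n\rceil}/a_n\to0$ as $n\to\infty$ for every $\lambda>1$. Unless stated otherwise, limits refer to $\epsilon\to0$.

Put $s_i=a_i/\epsilon$, $Y_i=X_i/\epsilon=s_i\eta_i+\xi_i$ and $t_i(y)=E_G[s_i\eta_i\mid Y_i=y]$. The risk is $R_\epsilon(\hat\Phi,G)=E_G(\hat\Phi-\Phi)^2$. It is minimized by $\Phi_G=\epsilon\sum_it_i(Y_i)$, and the Bayes risk is
$$R^*_\epsilon(G)=\epsilon^2\sum_im_G(s_i),\qquad m_G(s)=E\,\mathrm{Var}(s\eta\mid s\eta+\xi)\le\min(1,s^2E\eta^2).$$

We begin with exponential scales. Write $L=\log\epsilon^{-2}$, and let $p(G)$ be the total mass of the atoms of $G$.

**Theorem 1.** *Let $a_i=e^{-\gamma i/2}$.*

*(a) There is an estimator $\tilde\Phi_\epsilon$, depending on neither $\gamma$ nor $G$, such that for every $\gamma>0$ and every symmetric $G$ with finite variance*
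$$R_\epsilon(\tilde\Phi_\epsilon,G)\le\big(1-p(G)+o(1)\big)\,\epsilon^2L/\gamma .$$
*If $G$ has no singular continuous part, then $R^*_\epsilon(G)=(1-p(G)+o(1))\,\epsilon^2L/\gamma$.*

*(b) Fix $\gamma>0$, $p\in[0,1)$ and any estimators $\hat\Phi_\epsilon$. There are a symmetric singular continuous law $H$ on $[-1,1]$ and a sequence $\epsilon\to0$ along which $G=p\delta_0+(1-p)H$ satisfies*
$$R_\epsilon(\hat\Phi_\epsilon,G)\ge\big(1-p-o(1)\big)\,\epsilon^2L/\gamma,\qquad R^*_\epsilon(G)\le5\epsilon^2(\log L)/\gamma .$$

For Gaussian $G$, part (a) gives the risk obtained by Belitser and Levit. Part (b) shows that $1-p$ cannot be replaced by a smaller function of the atomic mass, even when $\gamma$ is known.

Now let $a$ be any known sequence satisfying (2). Let $\mathcal G$ be the class of laws with $\int e^{|x|}dG\le3$. It contains $N(0,1)$ and all laws on $[-1,1]$. Let $\mathcal G_s$ consist of its symmetric members. Define the regret and the minimax regret by
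$$r_\epsilon(\hat\Phi,G)=R_\epsilon(\hat\Phi,G)-R^*_\epsilon(G)=E_G(\hat\Phi-\Phi_G)^2,\qquad \rho_\epsilon(\mathcal G)=\inf_{\hat\Phi}\sup_{G\in\mathcal G}r_\epsilon(\hat\Phi,G).$$
With $w_i=(ia_i)^{-1}\sum_{k\ge i}a_k$, introduce
$$N=\#\{i:a_i>\epsilon\},\qquad K=\#\{i:a_i>i\epsilon\},\qquad W=\sum_{i\le N}w_i+\frac1N\Big(\sum_{i>N}s_i\Big)^2 .$$
The maximal Bayes risk over $\mathcal G$ is of order $\epsilon^2N$, and the Gaussian law has this order. The main theorem is the following.

**Theorem 2.** *Under (2),*
$$\rho_\epsilon(\mathcal G)\asymp\epsilon^2(K+W),\qquad \rho_\epsilon(\mathcal G_s)\asymp\epsilon^2K .$$
*If, in addition, $a$ is rapidly decreasing, then*
$$\rho_\epsilon(\mathcal G)=\epsilon^2\big(K+o(N)\big),\qquad \rho_\epsilon(\mathcal G_s)=\epsilon^2K\big(1+o(1)\big).$$
*All lower bounds hold already for laws on $[-1,1]$.*

**Theorem 3.** *Under (2), the following are equivalent:*

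*(i) $\rho_\epsilon(\mathcal G)=o(\epsilon^2N)$;*

*(ii) there are estimators with $r_\epsilon(\hat\Phi_\epsilon,G)=o(\epsilon^2N)$ for each fixed $G$ on $[-1,1]$;*

*(iii) for every $\lambda>1$, $\ a_{\lceil\lambda n\rceil}/a_n\to0$ and $n\,a_{\lceil\lambda n\rceil}/a_n\to\infty$ as $n\to\infty$.*

**Remark 1.** Let $a_i=\exp(-b\log^qi)$, where $q>1$, $b>0$ or $q=1$, $b>1$. Then $w_i\asymp(\log i)^{1-q}$ for large $i$. For $q>1$ we also have $bq\log(N/K)=(1+o(1))(\log N)^{2-q}$. Theorem 2 gives:

| | $q=1$ | $1<q<2$ | $q=2$ | $q>2$ |
|---|---|---|---|---|
| $\rho_\epsilon(\mathcal G)/(\epsilon^2N)$ | $\asymp1$ | $\asymp(\log N)^{1-q}$ | $\to e^{-1/(2b)}$ | $\to1$ |

**Remark 2.** No sequence satisfying (2) permits a fast approach to the Bayes risk: always $\rho_\epsilon(\mathcal G)\ge c\,\epsilon^2N/\log N$. This is clear if $K\ge N/2$. Otherwise the $s_i$ with $N/2<i\le N$ lie in $(1,N]$, hence in at most $1+\log_2N$ dyadic intervals. An interval containing $k$ of them contributes at least $k^2/(4N)$ to $W$, and the Cauchy–Schwarz inequality gives the claim.

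## 3 Technical lemmas

Below $\|\cdot\|$ is the $L_2$-norm of a random variable. The positive constants $c,C$ depend at most on the sequence $a$, unless stated otherwise.

Condition (2) implies $w_i\le C$. Moreover, $a$ is rapidly decreasing if and only if $w_n\to0$. One direction follows from (2) by dominated convergence, and the other from $w_n\ge(\lambda-1)a_{\lceil\lambda n\rceil}/a_n$. Since $\sum_{i>N}s_i\le(N+1)w_{N+1}$, rapid decrease implies $W=o(N)$. Finally, $K\to\infty$ and
$$N\le CK^2, \tag{3}$$
because $N>K$ entails $1<s_N\le C_0s_{K+1}(K+1)/N\le C_0(K+1)^2/N$.

**Lemma 1.** *(a) For every $\hat\Phi$ there are statistics $\hat\theta_i$ such that $R_\epsilon(\hat\Phi,G)\ge\sum_iE_G(\hat\theta_i-\theta_i)^2$ for all symmetric $G$ with finite variance.*

*(b) Given statistics $\hat\theta_i$, all but finitely many of them identically zero, there is $\hat\Phi$ satisfying the reverse inequality for all such $G$.*

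*Proof.* Let $\omega_i$ be independent uniform signs and $\omega X=(\omega_iX_i)$. For each $\omega$, the pair $(\omega X,\omega\theta)$ is distributed as $(X,\theta)$. For (a), take $\hat\theta_i=E_\omega[\omega_i\hat\Phi(\omega X)]$ and apply Bessel's inequality to $\omega\mapsto\hat\Phi(\omega X)-\sum\omega_i\theta_i$.

For (b), put $\bar\theta_i=E_\omega[\omega_i\hat\theta_i(\omega X)]$. By Jensen's inequality this does not increase the mean square error. Since $\bar\theta_i(\omega X)=\omega_i\bar\theta_i(X)$, the errors $\bar\theta_i-\theta_i$ are orthogonal. Take $\hat\Phi=\sum\bar\theta_i$. □

**Lemma 2.** *Fix $\epsilon$ and $\hat\Phi$. On the laws on $[-1,1]$, with the weak topology, $R^*_\epsilon$ is upper semicontinuous, while $R_\epsilon(\hat\Phi,\cdot)$ and $r_\epsilon(\hat\Phi,\cdot)$ are lower semicontinuous.*

*Proof.* On the compact set $\prod[-a_i,a_i]$, the functional $\Phi$ is continuous and the law of $X$ given $\theta$ is continuous in total variation. Hence $E_G\min\{(\hat\Phi-\Phi)^2,T\}$ is continuous in $G$, as is the risk of any bounded estimator. Take the supremum over $T$ and the infimum over bounded estimators, respectively. □

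The next fact is due to Wu and Verdú (2011). We include a short proof.

**Lemma 3.** *If the absolutely continuous part of $G$ has mass $q$, then $\liminf_{s\to\infty}m_G(s)\ge q$.*

*Proof.* Revealing the component from which $\eta$ is drawn reduces the claim to the case where $G$ has a density $g$. With $Y=s\eta+\xi$ and $\varphi$ the standard normal density,
$$E\big|E[\xi\mid Y]\big|\le\iint|x|\varphi(x)\,|g(y-x/s)-g(y)|\,dy\,dx\to0 .$$
The fourth moment of $E[\xi\mid Y]$ is at most 3. Therefore $m_G(s)=1-\|E[\xi\mid Y]\|^2\to1$. □

Kernel estimation of Bayes rules is classical; see Singh (1979). We need a bound which is explicit in the scale.

**Lemma 4.** *Let $0<s\le3n$, $Y=s\eta+\xi$ and $t(y)=E[s\eta\mid Y=y]$. From $n$ further independent copies of $Y$ one can construct $\hat t$ such that, for all $G\in\mathcal G$,*
$$\|\hat t(Y)-t(Y)\|^2\le C\min\big(s^2,\sqrt{s/n}\,\big).$$

*Proof.* If $s\le n^{-1/3}$, the minimum is $s^2$ and we take $\hat t=0$. Otherwise put $T=(4n/(1+s))^{1/15}\ge1$. It suffices to obtain the bound $CT^{-10}$, since $((1+s)/n)^{2/3}\le C\sqrt{s/n}$ in this range.

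Let $f$ be the density of $Y$. Then $t(y)=y+\psi(y)$, where $\psi(y)=f'(y)/f(y)=-E[\xi\mid Y=y]$. Let $\hat f$ be the kernel estimator with bandwidth $1/T$ and a smooth kernel supported on $[-1,1]$ whose moments of orders $1,\dots,6$ vanish. Let $\hat\psi$ be $\hat f'/\hat f$ clipped to $[-T,T]$, with $\hat\psi=0$ where $\hat f\le0$. Set $\hat t(y)=y+\hat\psi(y)$.

By the Markov and Jensen inequalities, the set
$$A=\{y:\ |y|\le(1+s)T,\ \ E[e^{2|\xi|}\mid Y=y]\le T\}$$
satisfies $P\{Y\notin A\}\le CT^{-24}$. By the Cauchy–Schwarz inequality, its complement contributes at most $CT^{-10}$.

For $y\in A$, $|x|\le1$ and $0\le k\le8$, we have $|\psi(y)|\le T$ and
$$|f^{(k)}(y+x)|=f(y)\,\big|E[\varphi^{(k)}(\xi+x)/\varphi(\xi)\mid Y=y]\big|\le CTf(y).$$
So on $A$ the biases of $\hat f$ and $\hat f'$ are at most $CT^{-6}f$, and their variances are at most $CT^2f/n$ and $CT^4f/n$. Considering separately $\hat f<f/2$ and $\hat f\ge f/2$, we get
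$$f|\hat\psi-\psi|\le2|\hat f'-f'|+4T|\hat f-f|\qquad\text{on }A.$$
Consequently $\int_AE(\hat\psi-\psi)^2f\le C\big(T^{-10}+(1+s)T^5/n\big)\le CT^{-10}$. □

The following lemma is a two-point, finite-sample analogue of the information bound of Zhang (2005).

**Lemma 5.** *Let $G_0$ be a law on $[-1,1]$ and $dG_1=(1+u)\,dG_0$, where $|u|\le1$ and $\int u\,dG_0=0$. Put $\bar u_i=E_{G_0}[u(\eta_i)\mid Y_i]$ and $\Delta=\sum_iE_{G_0}[\xi_i\bar u_i]$. If $\sum_iE_{G_0}\bar u_i^2\le1$, then for every $\hat\Phi$*
$$\max_{j=0,1}r_\epsilon(\hat\Phi,G_j)\ge\epsilon^2\Delta^2/8 .$$

*Proof.* The likelihood ratio of the data is $\prod(1+\bar u_i)$, whose second moment under $G_0$ is at most $e$. Under $G_0$ we have $s_i\eta_i-t_i(Y_i)=E[\xi_i\mid Y_i]-\xi_i$. Multiplying by $1+u(\eta_i)$, taking expectations and summing gives $E_{G_1}(\Phi-\Phi_{G_0})=\epsilon\Delta$. Thus
$$\epsilon|\Delta|\le E_{G_1}|\Phi_{G_1}-\hat\Phi|+E_{G_1}|\hat\Phi-\Phi_{G_0}|\le r_\epsilon(\hat\Phi,G_1)^{1/2}+\big(e\,r_\epsilon(\hat\Phi,G_0)\big)^{1/2}.$$
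It remains to note that $(1+\sqrt e)^2<8$. □

## 4 Lower bounds

The term $K$ comes from laws with many atoms at unknown positions. The Bayes rule removes the noise by rounding to an atom, while the statistician has not yet seen that atom. Let $\mathcal S$ be the compact metrizable space of symmetric laws on $[-1,1]$.

**Lemma 6.** *Let $p\in[0,1)$ and let $U\subset\mathcal S$ be open and nonempty. There are $C_U,M_U$ with the following property. For all integers $M\ge M_U$, $n\ge1$, all $\epsilon$ and all $\hat\Phi$, there is $H\in U$ such that $G=p\delta_0+(1-p)H$ satisfies $m_G(s)\le C_UM^2/s^2$ for all $s>0$, and*
$$r_\epsilon(\hat\Phi,G)\ge\epsilon^2n\Big(1-p-C_U\frac nM-C_U\frac{M^2}{s_n^2}\Big).$$

*Proof.* Here constants may depend on $U$. Choose $H_0\in U$ with a bounded density. Cut $[0,1]$ into $M$ intervals of equal $H_0$-mass; their lengths are at least $c/M$. Draw $z_1,\dots,z_M$ independently, with $z_m$ having a rescaled $\cos^2$ density on the middle third of the $m$th interval. These densities have Fisher information at most $CM^2$.

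Let $H_z$ be uniform on $\{\pm z_1,\dots,\pm z_M\}$ and $G_z=p\delta_0+(1-p)H_z$. The distribution functions of $H_z$ and $H_0$ differ by at most $1/M$. Hence $H_z\in U$ for all $z$ once $M$ is large.

The atoms of $G_z$ are $c/M$-separated. Rounding $s\eta+\xi$ to the nearest possible value of $s\eta$ gives an error of at most $2|\xi|$, which vanishes unless $|\xi|\ge cs/M$. This proves $m_{G_z}(s)\le CM^2/s^2$.

Write $\eta_k=\omega_kz_{\ell_k}$, with uniform labels $\ell_k$ and symmetric $\omega_k\in\{0,\pm1\}$, $P\{\omega_k=0\}=p$, all independent of each other and of $z$. We use the van Trees inequality (Gill and Levit (1995)) in the following form. If $z$ has a compactly supported, absolutely continuous density with Fisher information $I$, then any estimator of $z$ from $(c_kz+\xi_k)_k$ has mean square error at least $(I+\sum c_k^2)^{-1}$.

Take $\hat\theta_i$ from Lemma 1(a). Condition on all $\ell_k,\omega_k$ and on $z_m$, $m\ne\ell_i$. If $\omega_i\ne0$, the conditional mean of $\epsilon^{-2}(\hat\theta_i-\theta_i)^2$ is at least
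$$\frac{s_i^2}{CM^2+\sum_{k:\ell_k=\ell_i}s_k^2}\ \ge\ 1-\#\{k<i:\ell_k=\ell_i\}-\sum_{k>i:\ \ell_k=\ell_i}\frac{s_k^2}{s_i^2}-\frac{CM^2}{s_i^2}.$$
Since $\sum_{k>i}s_k^2/s_i^2\le iw_i\le Ci$, the unconditional mean is at least $1-p-Ci/M-CM^2/s_i^2$. By Lemma 1(a),
$$r_\epsilon(\hat\Phi,G_z)\ge\sum_{i\le n}\big[E_{G_z}(\hat\theta_i-\theta_i)^2-\epsilon^2m_{G_z}(s_i)\big],$$
the omitted terms being nonnegative. So the asserted bound holds on average over $z$, and hence for some $z$. □

The term $W$ comes from Cantor laws with slightly biased digits. Each digit produces an error at its own level of resolution, and these errors accumulate.

**Lemma 7.** *If $\epsilon$ is small and $W\ge K$, then every estimator has regret at least $c\,\epsilon^2W$ at some law on $[-1,1]$.*

*Proof. Step 1: dyadic blocks.* Let $B_0=\{i:s_i\le1\}$ and $B_l=\{i:2^{l-1}<s_i\le2^l\}$ for $l\ge1$. Put
$$v_{il}=2^{-l}s_i,\qquad b_l=\sum_{i\in B_l}v_{il},\qquad \nu_l=\sum_{i\ge1}\min(1,v_{il}),\qquad V=\sum_{l\ge0}\frac{b_l^2}{\nu_l}.$$
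We have $b_0\le\nu_0\le CN$. For $l\ge1$ and $i\in B_l$, we have $b_l\le|B_l|\le2b_l$ and $i/2\le\nu_l\le i+iw_i\le Ci$. Also $\nu_k/\nu_l\le2^{|k-l|}$, so
$$\sum_{k,l}2^{-3|k-l|/4}\frac{b_kb_l}{\nu_l}\le\sum_{k,l}2^{-|k-l|/4}\frac{b_k}{\sqrt{\nu_k}}\frac{b_l}{\sqrt{\nu_l}}\le CV. \tag{4}$$
For $i\in B_l$, $l\ge1$, we have $w_i\le C\nu_l^{-1}\sum_{k\le l}2^{k-l}b_k$. The last term of $W$ is $b_0^2/N$. Hence $W\le CV$, and $V\ge c\sqrt N$ by (3).

*Step 2: the two laws.* Let $D\ge3$ be an integer to be chosen; the constants $c,C$ will not depend on it. Partition the nonnegative integers into the singletons $\{0\},\dots,\{D\}$ and $D$ arithmetic progressions with step $D$. One of these sets satisfies
$$\sum_{l\in\Lambda}b_l^2/\nu_l\ge V/(2D+1). \tag{5}$$
Call it $\Lambda$, and delete from it those $l$ with $b_l=0$, so that it is finite.

Let $G_0$ be the law of $\eta=\sum_{l\in\Lambda}2^{-l}\zeta_l$, with independent uniform signs $\zeta_l$. Then $|\eta|\le1$, and $\eta$ determines the signs. We apply Lemma 5 with
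$$u=\sum_{l\in\Lambda}u_l\zeta_l,\qquad u_l=\frac{b_l}{4\nu_l\sqrt V}.$$
Since $\sum_lb_l/\nu_l\le1+\sum_{i\le N}2/i$, we have $|u|\le CN^{-1/4}\log N\le1$ for small $\epsilon$.

Fix $i$ and $l\in\Lambda$, write $v=v_{il}$, and drop the indices. Then $Y=x+v\zeta+y+\xi$, where $x$ and $y$ are the contributions of the coarser and finer digits. Distinct values of $x$ are at least $2^Dv$ apart, and $|y|\le2^{1-D}v$. Put
$$\bar\zeta=E[\zeta\mid Y],\qquad \zeta^\circ=E[\zeta\mid Y,x,y]=\tanh\big(v(v\zeta+\xi)\big).$$
Then $\bar\zeta=E[\zeta^\circ\mid Y]$, so $\|\bar\zeta\|\le\|\zeta^\circ\|\le2v$ for $v\le1$. It follows that
$$\|\bar u_i\|^2\le2\sum_{l\in\Lambda:\,v_{il}>1}u_l^2+2\Big(\sum_{l\in\Lambda:\,v_{il}\le1}2u_lv_{il}\Big)^2\le16\sum_{l\in\Lambda}u_l^2\min(1,v_{il}).$$
Summing over $i$ gives $\sum_i\|\bar u_i\|^2\le16\sum_{l\in\Lambda}u_l^2\nu_l\le1$, as Lemma 5 requires.

*Step 3: comparison with a single digit.* We have $\Delta=\sum_{l\in\Lambda}u_l\sum_id_{il}$, where $d_{il}=E[\xi\bar\zeta]$. Compare $d_{il}$ with
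$$d(v)=E[\xi\zeta^\circ]=v\,E\cosh^{-2}(v^2\zeta+v\xi).$$
This function is nonnegative, and $d(v)\ge cv$ for $v\le1$. Therefore $\sum_id(v_{il})\ge cb_l$.

Let $\bar v=\min(v,1/v)$. For $v\le1$, $|d_{il}|\le2v$. For $v>1$, the sign $\zeta$ is recovered by rounding $Y$ unless $|\xi|\ge v/2$, so $|d_{il}|\le\|\bar\zeta-\zeta\|\le4/v$. The same bounds hold for $d(v)$.

Next, let $\hat x$ be the possible value of $x$ nearest to $Y$. It equals $x$ unless $|\xi|\ge2^Dv/4$. As $\bar\zeta$ is the best approximation to $\zeta^\circ$ by a function of $Y$,
$$|d_{il}-d(v)|\le\|\bar\zeta-\zeta^\circ\|\le\|\tanh(v(Y-\hat x))-\zeta^\circ\|\le2^{1-D}v^2+8\cdot2^{-D}/v .$$
Combining these estimates,
$$|d_{il}-d(v)|\le C\min(\bar v,\,2^{-D}\bar v^{-2})\le C2^{-D/12}\bar v^{3/4}. \tag{6}$$

We claim that, for all $k\ge0$ and $l\in\Lambda$,
$$\sum_{i\in B_k}|d_{il}-d(v_{il})|\le C2^{-D/12}2^{-3|k-l|/4}b_k .$$
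If $\Lambda$ is a singleton, the left side vanishes. Otherwise $l>D$. For $k\ge1$ use the last bound in (6). For $k=0$ use $\bar v=2^{-l}s_i\le2^{-D/4}2^{-3l/4}s_i$.

Together with (4) and (5), the claim gives
$$\Delta\ge\sqrt V\Big(\frac c{2D+1}-C2^{-D/12}\Big).$$
Fix $D$ so large that the bracket is positive, and apply Lemma 5. □

## 5 Proofs of the theorems

### Proof of Theorem 2

*Lower bounds.* Fix $\lambda\in(0,1)$ and apply Lemma 6 with $p=0$, $n=\lfloor\lambda K\rfloor$ and $M=\lceil\sqrt{ns_n}\,\rceil$. Since $s_K>K$, we have $n/s_n\le\lambda a_K/a_n$. Thus, for small $\epsilon$,
$$\inf_{\hat\Phi}\sup_{H\in U}r_\epsilon(\hat\Phi,H)\ge\epsilon^2n\big(1-5C_U\sqrt{\lambda a_K/a_n}\,\big).$$
Taking $U=\mathcal S$ and a small $\lambda$ gives the bound $c\,\epsilon^2K$. With Lemma 7, this yields $\rho_\epsilon(\mathcal G)\ge c\,\epsilon^2(K+W)$.

If $a$ is rapidly decreasing, then $a_K/a_n\to0$ for every $\lambda<1$. Hence, for every nonempty open $U\subset\mathcal S$,
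$$\inf_{\hat\Phi}\sup_{H\in U}r_\epsilon(\hat\Phi,H)\ge(1-o(1))\,\epsilon^2K. \tag{7}$$

*Construction of the estimator.* We may randomize, since averaging over the randomization does not increase the risk. For each $j$, set $Y_{jj}=Y_j$ and
$$Y_{j,i+1}=\frac{s_{i+1}}{s_i}Y_{ji}+\Big(1-\frac{s_{i+1}^2}{s_i^2}\Big)^{1/2}\xi_{j,i+1},\qquad i\ge j,$$
with new independent standard normal variables. Then $(\eta_j,Y_{ji})$ is distributed as $(\eta_i,Y_i)$. The sequences $\eta_j,Y_{jj},Y_{j,j+1},\dots$ are Markov chains, independent for different $j$.

For $i\le K$ put $\hat t_i(y)=y$ and $e_i=0$. For $i>K$ we have $s_i\le i\le3\lfloor i/2\rfloor$, and we construct $\hat t_i$ by Lemma 4 from the $Y_{ji}$ with odd $j<i$. For these $i$, let $e_i=\|\hat t_i(Y_i)-t_i(Y_i)\|$. Then $e_i\le Cs_i$ and, by (2) and $s_{K+1}\le K+1$,
$$Q:=\sum_ie_i^2\le C\sum_{i>K}\Big(\frac{(K+1)a_i}{i\,a_{K+1}}\Big)^{1/2}\le CK .$$
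For rapidly decreasing $a$, dominated convergence improves this to $Q=o(K)$.

Let $\beta_i=E[s_i\eta_i-\hat t_i(Y_i)\mid\hat t_i]$. The variables $\hat t_i(Y_i)-t_i(Y_i)+\beta_i$ are martingale differences for the filtration generated by the first $i$ chains. For $i\le K$ we have $\beta_i=0$, and they equal $E[\xi_i\mid Y_i]$. Therefore
$$\Big\|\sum_i\big(\hat t_i(Y_i)-t_i(Y_i)+\beta_i\big)\Big\|^2\le K+Q. \tag{8}$$

For symmetric $G$, replace $\hat t_i$ by its odd part. This does not increase $e_i$ and makes $\beta_i=0$. So $\epsilon\sum\hat t_i(Y_i)$ has regret at most $\epsilon^2(K+Q)$, which proves both assertions on $\mathcal G_s$.

For general $G$, we estimate the $\beta_i$ from the even chains. For $i>K$, let $J_i$ be the set of even $j\le\min(i-1,N)$. For small $\epsilon$, $|J_i|\ge\min(i,N)/4$. Define
$$\hat\Phi=\epsilon\sum_i\hat t_i(Y_i)+\epsilon\sum_{i>K}\frac1{|J_i|}\sum_{j\in J_i}U_{ji},\qquad U_{ji}=\frac{s_i}{s_j}Y_j-\hat t_i(Y_{ji}).$$
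Then $(\hat\Phi-\Phi_G)/\epsilon$ is the sum in (8) plus
$$\Gamma=\sum_j\ \sum_{i:\,j\in J_i}\frac{U_{ji}-\beta_i}{|J_i|}.$$
Given the odd chains, the inner sums are independent and centered. Removing the centering can only increase their second moments. Decompose
$$U_{ji}=\frac{s_i}{s_j}\xi_j+\big(s_i\eta_j-t_i(Y_{ji})\big)+(t_i-\hat t_i)(Y_{ji})=U^{(1)}_{ji}+U^{(2)}_{ji}+U^{(3)}_{ji}.$$
We obtain $\|\Gamma\|^2\le3(R_1+R_2+R_3)$, where $R_h=\sum_j\big\|\sum_{i:\,j\in J_i}U^{(h)}_{ji}/|J_i|\big\|^2$.

Since $|J_i|\ge j/4$ for $j\in J_i$, the first term satisfies $R_1\le16\sum_{j\le N}w_j^2\le CW$.

For the second term, let $i\le k$. By the Markov property, $U^{(2)}_{ji}$ is orthogonal to functions of $Y_{jk}$. Hence $E[U^{(2)}_{ji}U^{(2)}_{jk}]=(s_k/s_i)\,m_G(s_i)$. As $J_i\subset J_k$,
$$R_2\le2\sum_{K<i\le k}\frac{s_k\,m_G(s_i)}{s_i|J_k|}\le8\sum_{i\le N}w_i+\frac CN\sum_{N<i\le k}s_is_k\le CW .$$

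For the third term, use Minkowski's inequality and then Hardy's inequality $\sum_j(\sum_{i\ge j}e_i/i)^2\le4\sum_ie_i^2$:
$$R_3\le16\sum_{j\le N}\Big(\sum_{i>j}\frac{e_i}{\min(i,N)}\Big)^2\le CQ+\frac CN\Big(\sum_{i>N}e_i\Big)^2\le C(Q+W).$$

Altogether, uniformly in $G\in\mathcal G$,
$$r_\epsilon(\hat\Phi,G)^{1/2}\le\epsilon\big(\sqrt{K+Q}+C\sqrt{Q+W}\,\big).$$
This gives the bound $C\epsilon^2(K+W)$. For rapidly decreasing $a$ we have $Q+W=o(N)$, and it gives $\epsilon^2(K+o(N))$. □

### Proof of Theorem 3

We first check that the second condition in (iii) is equivalent to $K=o(N)$. If the condition holds, then eventually $a_{\lceil\lambda K\rceil}\ge a_K/K>\epsilon$, so $N\ge\lambda K$. Conversely, let $K=o(N)$ and take $\epsilon=a_n/(2n)$. Then $K\ge n$, so $na_{\lceil\lambda'n\rceil}/a_n>1/2$ eventually, for every $\lambda'>\lambda$. By (2), $\liminf na_{\lceil\lambda n\rceil}/a_n\ge c(\lambda'/\lambda)^\alpha$, and we let $\lambda'\to\infty$.

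Theorem 2 now shows that (iii) implies (i), and (i) clearly implies (ii). Assume (ii).

Suppose that $a$ is not rapidly decreasing, so that $w_n\ge c$ along a subsequence. For these $n$ take $\epsilon=a_n$. Then $N<n$ and $\sum_{i\ge n}s_i\asymp n$. Let $G_\mu$ be the law on $\{\pm1\}$ with mean $\mu$. For $|\mu|\le1/2$, the function
$$g_i(y)=E_{G_\mu}[\eta_i\mid Y_i=y]=\tanh(s_iy+\operatorname{artanh}\mu)$$
is $s_i$-Lipschitz, so $\mathrm{Var}\,g_i(Y_i)\le2\min(1,s_i)$. Moreover, $E[\xi_ig_i(Y_i)]=Eg_i'(Y_i)$ is nonnegative, and is at least $cs_i$ when $s_i\le1$.

Apply Lemma 5 with $u(\eta)=\tau n^{-1/2}(\eta-\mu)$ and a small constant $\tau$. It shows that the regret is at least $c_1\epsilon^2N$ at $G_\mu$ or at $G_{\mu'}$, where $\mu'=\mu+\tau n^{-1/2}(1-\mu^2)$ and $c_1>0$ does not depend on $\mu$.

On the other hand, the sets
$$\{\mu\in[-\tfrac12,\tfrac12]:\ r_\epsilon(\hat\Phi_\epsilon,G_\mu)\le c_1\epsilon^2N/2\ \text{ for all }\epsilon<1/k\},\qquad k\ge1,$$
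are closed by Lemma 2 and cover the interval by (ii). By Baire's theorem one of them has an interior point, which contradicts the previous bound. So $a$ is rapidly decreasing.

Similarly, for any $\kappa>0$, one of the closed sets
$$\{H\in\mathcal S:\ r_\epsilon(\hat\Phi_\epsilon,H)\le\kappa\epsilon^2N\ \text{ for all }\epsilon<1/k\}$$
contains a nonempty open set. Then (7) gives $\limsup K/N\le\kappa$. Thus $K=o(N)$, and (iii) holds. □

### Proof of Theorem 1

Here $N=L/\gamma+O(1)$. By Lemma 3, if the absolutely continuous part of $G$ has mass $q$, then
$$R^*_\epsilon(G)\ge(q-o(1))\,\epsilon^2L/\gamma. \tag{9}$$
So the second assertion of (a) follows from the first.

*Part (a).* By Lemma 1(b), it suffices to estimate $\theta$ in the $\ell_2$-norm $|\cdot|_2$, and we may randomize. Following Nemirovski (2000), we split the data as
$$X'=X+\epsilon L^{-1/4}Z,\qquad X''=X-\epsilon L^{1/4}Z,$$
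where $Z$ is a new standard Gaussian sequence. The noises in $X'$ and $X''$ are independent, with levels $\epsilon'\sim\epsilon$ and $\epsilon''\sim\epsilon L^{1/4}$.

For integers $n\le L^2$ and $1\le j<m\le\log L$, and a set $S\subset\{1,\dots,m\}$, define a candidate $\vartheta$ as follows. For $i>n$ put $\vartheta_i=0$. For $i\le n$, find the point of
$$\{0\}\cup\{X_k'(X'_{j+1}/X'_j)^{i-k}:\ k\in S\}$$
nearest to $X_i'$. Let $\vartheta_i$ be that point if it is within $m\epsilon'$ of $X_i'$, and let $\vartheta_i=X_i'$ otherwise.

There are at most $L^4$ candidates. Choose $\hat\vartheta$ minimizing $\sum_{i\le L^2}(X_i''-\vartheta_i)^2$. For every candidate $\vartheta$,
$$|\hat\vartheta-\theta|_2^2-|\vartheta-\theta|_2^2\le2\epsilon''Z^*|\hat\vartheta-\vartheta|_2 ,$$
where, given $(X',\theta)$, $Z^*$ is the largest absolute value of at most $L^8$ standard normal variables. Hence
$$|\hat\vartheta-\theta|_2\le\min_\vartheta|\vartheta-\theta|_2+2\epsilon''Z^*,\qquad E(\epsilon''Z^*)^2=O(\epsilon^2\sqrt L\log L)=o(\epsilon^2L). \tag{10}$$

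To bound the minimum, fix $m\ge2$ and take $n=N$. If $\eta_j=\eta_{j+1}\ne0$ for some $j<m$, take the first such $j$ and $S=\{k\le m:\eta_k\ne0\}$. Otherwise take $j=1$ and $S=\varnothing$. Put $A_m=\{0\}\cup\{\eta_k:k\in S\}$. Then $G(A_m)\to p(G)$ almost surely as $m\to\infty$.

Write $X_i'=\theta_i+\epsilon'\xi_i'$ and fix the values of $(\eta_k,\xi_k')_{k\le m}$. Uniformly in $\sqrt N\le i\le N-\sqrt N$, we have $a_i/\epsilon\to\infty$ and
$$X_k'(X'_{j+1}/X'_j)^{i-k}=a_i\eta_k\big(1+O(i\epsilon)\big)=a_i\eta_k+o(\epsilon),\qquad k\in S.$$
Fix also a value $(x,y)$ of $(\eta_i,\xi_i')$ with $|y|\ne m$. Then $(\vartheta_i-\theta_i)/\epsilon'$ tends to $0$ if $x\in A_m$ and $|y|<m$, and to $y$ otherwise.

For all $i\le N$ we have $|\vartheta_i-\theta_i|\le\epsilon'(m+|\xi_i'|)$, and the indices $i>N$ contribute $O(\epsilon^2)$ to the risk. By dominated convergence,
$$E|\vartheta-\theta|_2^2=\epsilon^2N\Big(1-E[G(A_m)]\,E\big[\xi^2I\{|\xi|<m\}\big]+o(1)\Big).$$
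Insert this in (10), let $\epsilon\to0$, and then let $m\to\infty$. This proves (a).

*Part (b).* Apply Lemma 6 to any nonempty open $U\subset\mathcal S$, with $M=N^2$ and $n=N-\lceil\sqrt N\rceil$. Then $s_n\ge e^{\gamma\sqrt N/2}$. For each small $\epsilon$ we obtain $H\in U$ such that $G=p\delta_0+(1-p)H$ has regret at least $(1-p-o(1))\epsilon^2L/\gamma$, while
$$\epsilon^{-2}R^*_\epsilon(G)\le\sum_i\min\big(C_UM^2/s_i^2,\,1,\,s_i^2\big)\le\frac2\gamma\log M+O(1)<\frac5\gamma\log L .$$
Consequently the sets
$$O_k=\bigcup_{\epsilon<1/k}\Big\{H\in\mathcal S:\ R_\epsilon(\hat\Phi_\epsilon,G)>\Big(1-p-\frac1k\Big)\frac{\epsilon^2L}\gamma,\ \ R^*_\epsilon(G)<\frac{5\epsilon^2\log L}\gamma\Big\}$$
are dense in $\mathcal S$. They are open by Lemma 2. The set of laws in $\mathcal S$ with no atom of mass $1/k$ or more is also open and dense.

By Baire's theorem, some $H$ belongs to all these sets. It has no atoms and satisfies both inequalities of (b) along a sequence $\epsilon\to0$. By (9), it is singular. □
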